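# Optimal approximation by polyhedral cones of splines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximation of nonnegative functions on an interval by $C^{n-1}$ splines of degree $n$ whose pieces have nonnegative coefficients in a fixed nonnegative basis. Papp and Alizadeh proved that such cones of splines are dense when the constant 1 is interior to the cone generated by the basis. We show that this condition is also necessary for uniform knots, and that it is equivalent to much stronger properties when the knots may depend on the function. Every algebraic rate of uniform approximation by unconstrained free-knot splines is then retained. For nonnegative functions in $W_1^{n+1}$, so is the leading constant of the error. These two properties also hold for nonnegative B-spline coefficients, which may give only second order on prescribed knots. For any nonnegative continuous function, we bound the number of knots needed by the unconstrained number plus a logarithmic integral of it, up to constants. The integral can be dropped for the Bernstein basis, and for no other nonnegative basis.

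**Keywords:** splines, free knots, nonnegative polynomials, polyhedral cones, Bernstein polynomials, approximation order

## 1 Introduction

We consider splines that are made nonnegative by finitely many linear inequalities. A basis $U$ of polynomials of degree at most $n$, each nonnegative on $[0,1]$, is fixed, and every rescaled piece of the spline must have nonnegative coefficients in $U$. The resulting cones are convenient in regression and density estimation, but they generally omit some nonnegative splines. We determine how much approximation power this costs when the knots can be chosen.

Theorem 1 of Papp and Alizadeh (2014) states that these cones are dense in the nonnegative continuous functions if $1\in\operatorname{int}\operatorname{cone}(U)$ and the knot sequences are asymptotically nested with mesh size tending to zero. It gives neither a converse nor a rate. We prove that its condition separates two very different behaviors. If it fails, some nonnegative polynomial of degree at most $n$ has error at least $cm^{-n}$ with $m$ pieces, wherever the knots are placed. If it holds, then with well-placed knots every smooth nonnegative function has the same leading error term, of order $m^{-n-1}$, as with no constraints at all.

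Section 2 introduces the notation and a class of splines common to all the cones of interest. Section 3 states the results. Section 4 gives an example on the boundary of the condition, and Section 5 discusses what remains open. The longer proofs are in the appendices.

### 1.1 Past work and our contribution

The cost of coefficient constraints was studied by de Boor and Daniel (1974). On prescribed knots of mesh size $h$, nonnegative splines approximate smooth nonnegative functions to order $h^{n+1}$, whereas splines with nonnegative B-spline coefficients may reach only $h^2$. Kirby and Shapero (2024) raise the corresponding question for Bernstein coefficients, and note in an example that subdivision removes the obstruction. Arai and Kitahara (2026) avoid the loss by a cutting-plane method over all nonnegative splines.

Our results add to this literature in three ways.

**Necessity.** The condition of Papp and Alizadeh is necessary for density on uniform knots, and for optimal order on free knots. Their nestedness assumption is not needed.

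**Optimal rates and constants.** With free knots, monotonicity and convexity are known not to reduce the order of approximation (Leviatan and Shadrin, 1997; Kopotun and Shadrin, 2003). Those results allow all splines of the given shape and a constant factor more knots. We treat polyhedral subcones, and for smooth functions we need only a factor $1+o(1)$ more knots. Exact asymptotics without constraints are classical; see Barrow and Smith (1978) and Ligun and Shumeiko (1984). We claim no novelty for the version used here, Lemma 3.

**The role of the Bernstein basis.** Optimality properties of this basis were established by Carnicer and Peña (1993) and Farouki and Goodman (1996). We characterize it by the number of knots it needs.

Our starting point, that a positive and nearly constant piece satisfies the coefficient constraints, is also the basis of the proof of Papp and Alizadeh. The new step is to count the knots required to make every piece of this kind.

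## 2 Conic sieves with free knots

### 2.1 Measures of approximation

Fix $n\ge1$ and put $r=n+1$. We write $\Pi_n$ for the polynomials of degree at most $n$, $\|\cdot\|$ for the uniform norm, and $C_+$ for the nonnegative continuous functions on $[0,1]$.

A knot sequence $\mathbf a=(0=a_0<\dots<a_m=1)$ has $m$ *pieces* and mesh size $\|\mathbf a\|$. The space $\mathcal S(n,\mathbf a)$ consists of the $C^{n-1}$ splines of degree at most $n$ with these knots. Every knot is counted, even if no derivative jumps there. For $I=[a,b]$, let $g_I(t)=g(a+(b-a)t)$, $t\in[0,1]$.

Throughout, $U$ is a basis of $\Pi_n$ whose members are nonnegative on $[0,1]$, and $K=\operatorname{cone}(U)$ is the set of their nonnegative combinations. Define
$$\mathcal P(U,\mathbf a)=\{s\in\mathcal S(n,\mathbf a): s_I\in K\text{ for every knot interval }I\}.$$
We call $U$ *admissible* if $1\in\operatorname{int}K$.

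The free-knot errors are
$$\sigma_m(f)=\inf_{\mathbf a}\operatorname{dist}(f,\mathcal S(n,\mathbf a)),\qquad \sigma_m^U(f)=\inf_{\mathbf a}\operatorname{dist}(f,\mathcal P(U,\mathbf a)),$$
where $\mathbf a$ has at most $m$ pieces and distances are uniform. Let $N(f,\varepsilon)$ be the least number of pieces of a spline $s$ with $\|f-s\|\le\varepsilon$. Define $N_U(f,\varepsilon)$ in the same way with $s\in\mathcal P(U,\mathbf a)$. On another interval $J$ we write $N(f,\varepsilon;J)$.

The space $W_1^r$ consists of the functions with absolutely continuous $n$th derivative. For such functions put
$$\Phi(f,J)=\int_J|f^{(r)}|^{1/r},\qquad \Phi(f)=\Phi(f,[0,1]).$$
Finally, let $Q_r$ be the Bernoulli polynomial of degree $r$, and let
$$\kappa_n=\frac{\max_{[0,1]}Q_r-\min_{[0,1]}Q_r}{2\,r!}.$$
For example, $\kappa_1=1/16$ and $\kappa_3=1/768$.

### 2.2 Flat splines

**Definition 1.** Let $\rho>1$. A spline $s\in\mathcal S(n,\mathbf a)$ is *$\rho$-flat on $\mathbf a$* if it is positive and $\max_I s\le\rho\min_I s$ on every knot interval $I$.

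Flatness is preserved when knots are added. Let $B_j$ denote the B-splines of $\mathcal S(n,\mathbf a)$, with boundary knots of multiplicity $r$, normalized to sum to one.

**Lemma 1.** *If $U$ is admissible, there is a $\rho>1$, independent of $\mathbf a$, such that every spline that is $\rho$-flat on $\mathbf a$ lies in $\mathcal P(U,\mathbf a)$. The same holds for the cone of splines with nonnegative B-spline coefficients.*

*Proof.* For the first claim, choose $\rho$ so that $1+e\in K$ whenever $e\in\Pi_n$ and $\|e\|\le\rho-1$.

For the second, we use the bound $|c_j|\le D_n\max_{\operatorname{supp}B_j}|s|$ for $s=\sum c_jB_j$, where $D_n$ depends only on $n$ (de Boor, 2001, Chapter XI). Apply it to $s-\mu$ with $\mu=\min_{\operatorname{supp}B_j}s$. The support contains at most $r$ knot intervals, so $|c_j-\mu|\le D_n(\rho^r-1)\mu$. This is at most $\mu$ when $\rho$ is close to 1. ∎

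## 3 Polyhedral cones of splines

### 3.1 A characterization of admissible bases

**Theorem 1.** *The following statements are equivalent.*

*(a) $1\in\operatorname{int}\operatorname{cone}(U)$.*

*(b) The set $\bigcup_i\mathcal P(U,\mathbf a_i)$ is dense in $C_+$ whenever $\|\mathbf a_i\|\to0$.*

*(c) This set is dense in $C_+$ for the uniform knots $\mathbf a_i=(0,1/i,\dots,1)$.*

*(d) For every $f\in C_+$ and $\alpha>0$,*
$$\sigma_m^U(f)=O(m^{-\alpha})\iff\sigma_m(f)=O(m^{-\alpha}).$$

*(e) For every nonnegative $f\in W_1^{n+1}$,*
$$\lim_{m\to\infty}m^{n+1}\sigma_m^U(f)=\lim_{m\to\infty}m^{n+1}\sigma_m(f)=\kappa_n\left(\int_0^1|f^{(n+1)}|^{\frac1{n+1}}\right)^{n+1}.$$

*If these statements fail, there are $f\in\Pi_n\cap C_+$ and $c>0$ such that $\sigma_m^U(f)\ge cm^{-n}$ for all $m$.*

The proof is completed in Appendix D. In (d) and (e) the zero set of $f$ is arbitrary, and the limit in (e) does not depend on the admissible basis.

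Statement (b) comes from the next estimate, in which $\omega$ is the modulus of continuity. For an admissible basis, $\psi$ can be a large constant independent of $\mathbf a$.

**Proposition 1.** *Suppose that $1\in K$. Let $\psi\in\mathcal S(n,\mathbf a)$ satisfy $\psi_I+e\in K$ for all knot intervals $I$ and all $e\in\Pi_n$ with $\|e\|\le1$. Then for every $f\in C_+$,*
$$\operatorname{dist}(f,\mathcal P(U,\mathbf a))\le r(1+\|\psi\|)\,\omega(f,\|\mathbf a\|).$$

*Proof.* Let $v=\sum f(\xi_j)B_j$ with $\xi_j\in\operatorname{supp}B_j$, and let $w=r\,\omega(f,\|\mathbf a\|)$. Each support has length at most $r\|\mathbf a\|$, so $|v(x)-f(y)|\le w$ whenever $x,y$ lie in the same knot interval $I$. Hence $(v+w\psi)_I=f(y)+w(\psi_I+e)$ with $\|e\|\le1$, and this polynomial belongs to $K$. ∎

### 3.2 The number of knots

The positive parts of (d) and (e) rest on two results about flat splines. By Lemma 1, both apply to every admissible basis. The first needs no smoothness.

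**Theorem 2.** *For each $\rho>1$ there is a constant $C=C(n,\rho)$ with the following property. For every $f\in C_+$ and $\varepsilon>0$, some $\rho$-flat spline within $3\varepsilon$ of $f$ has at most*
$$C\left(N(f,\varepsilon)+\int_\varepsilon^{\max(\varepsilon,\|f\|)}N(f,t)\,\frac{dt}{t}\right)\tag{1}$$
*pieces.*

The second says that an approximation of a smooth function can be made flat at negligible cost in both knots and pointwise error.

**Theorem 3.** *Let $f\in W_1^r$ be nonnegative, $\rho>1$ and $0<\delta\le1$. There is an $\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$. If $s$ is any spline with $m$ pieces and $\|f-s\|\le\varepsilon$, then some $\rho$-flat spline $\tilde s$ with at most $m+\delta\varepsilon^{-1/r}$ pieces satisfies*
$$|f(x)-\tilde s(x)|\le|f(x)-s(x)|+\delta\varepsilon\qquad(0\le x\le1).$$

These theorems are proved in Appendices B and C. The pointwise form of Theorem 3 also covers least squares. Write $\sigma_m(f)_2$ and $\sigma_m^U(f)_2$ for the errors measured in $L_2$.

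**Corollary 1.** *If $U$ is admissible and $f\in W_1^r$ is nonnegative, then $m^r\sigma_m^U(f)_2$ and $m^r\sigma_m(f)_2$ have the same lower limit and the same upper limit.*

The proof is in Appendix D. For sufficiently smooth $f$, Barrow and Smith (1978) evaluated the unconstrained limit.

The proofs of (a)⇒(d), (a)⇒(e) and Corollary 1 use admissibility only through Lemma 1. Thus free knots also remove the second-order barrier of de Boor and Daniel.

**Corollary 2.** *Statements (d) and (e) of Theorem 1, and the conclusion of Corollary 1, hold with $\mathcal P(U,\mathbf a)$ replaced by the cone of splines with nonnegative B-spline coefficients.*

### 3.3 The Bernstein basis

We say that $U$ is the *Bernstein basis* if it consists of positive multiples of $t^i(1-t)^{n-i}$, $0\le i\le n$. The integral in (1) is unnecessary for this basis and unavoidable for all others. Part (i) below is a simple consequence of factorization, included for comparison.

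**Theorem 4.** *(i) For the Bernstein basis, all $f\in C_+$ and all $\varepsilon>0$,*
$$N_U(f,2\varepsilon)\le(\lfloor n/2\rfloor+1)\,N(f,\varepsilon).$$

*(ii) For every other nonnegative basis there are $c,A>0$ with the following property. Let $H_1\ge H_2\ge\dots\ge0$ tend to zero, and put $\nu(t)=\#\{l:H_l>t\}$. Then some $f\in C_+$ with $\|f\|=H_1$ satisfies, for all $t,\varepsilon>0$,*
$$N(f,t)\le r\,(4\nu(t)+1),\qquad N_U(f,\varepsilon)\ge c\int_{A\varepsilon}^\infty\nu(t)\,\frac{dt}{t}.$$

The proof is in Appendix E. Taking $H_1=1$ and $H_2=0$ gives a function for which $N(f,\varepsilon)$ is bounded while $N_U(f,\varepsilon)\ge c\log(1/(A\varepsilon))$. Hence the Bernstein basis is the only nonnegative basis admitting a constant $C$ with $N_U(f,C\varepsilon)\le CN(f,\varepsilon)$ for all $f\in C_+$ and $\varepsilon>0$.

## 4 An example on the boundary

An inadmissible basis can still give density on special knots, so the reference to uniform knots in Theorem 1(c) matters. Let $b_0,\dots,b_3$ be the cubic Bernstein polynomials, and take
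$$U=\{b_0+b_1,\ b_1,\ b_2,\ b_3\}.$$
The coordinates of $p\in\Pi_3$ in this basis are $p(0)$, $p'(0)/3$, and the last two Bernstein coefficients of $p$. Thus $1$ lies on the boundary of $K$, and density fails on uniform knots.

Define $\psi$ by
$$\psi'(x)=\begin{cases}1+6x(1-x),&0\le x\le1,\\ 1-3(x-1)(3-x),&1\le x\le3.\end{cases}$$
This derivative extends to a $C^1$ function of period 3 with mean zero, so $\psi$ is a periodic $C^2$ cubic spline. Its slope at every knot is 1. After adding a large constant to $\psi$, both rescaled pieces lie in $\operatorname{int}K$.

Let $\mathbf a_i$ consist of the points $j/i$ and $(3j+1)/(3i)$ in $[0,1]$. Proposition 1 applies to a fixed multiple of $\psi(3ix)$ and gives
$$\operatorname{dist}(f,\mathcal P(U,\mathbf a_i))\le C\,\omega(f,1/i)\qquad(f\in C_+).$$
These knots are asymptotically nested, since $\mathbf a_i\subset\mathbf a_{3i}$. The convergence is necessarily slow: inequality (3) in Appendix D gives $\sigma_m^U(1-x)\ge c/m$.

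## 5 Discussion

The condition $1\in\operatorname{int}\operatorname{cone}(U)$ holds exactly when the polyhedral cones match unconstrained free-knot splines in the sense of Theorem 1(d) and (e). For smooth functions, the loss in leading order seen on prescribed knots can therefore be removed entirely by knot selection.

The knots in these statements depend on $f$. We have not analyzed the risk of estimators that choose them from noisy data. We also leave open the classification of the inadmissible bases that give density on some nonuniform knots, and the multivariate case.

## A Unconstrained splines with free knots

We first record a standard way of joining splines.

**Lemma 2.** *Suppose $k$ break points divide an interval into parts, and $g$ is a spline on each part, with $m$ pieces in total. For every $\eta>0$ there is a spline $\tilde g$ with $m+nk$ pieces that differs from $g$ only on knot-to-knot intervals $[c,c+nh]$, where $c$ is a break point and $nh<\eta$. On such an interval, its values are within $\eta$ of the segment between $g(c-)$ and $g(c+)$.*

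*Proof.* The polynomials $(y-j)^n$, $0\le j\le n$, form a basis of $\Pi_n$. Define a linear map $T$ by $T[(y-j)^n]=(y-j)_+^n$. Then $TP$ is a spline that equals $0$ for $y\le0$ and $P$ for $y\ge n$. Moreover,
$$T1=\frac1{n!}\sum_{j=0}^n(-1)^j\binom nj(y-j)_+^n$$
is the distribution function of a sum of $n$ independent uniform variables, so $0\le T1\le1$.

Let $p_-$ and $p_+$ be the pieces meeting at $c$. For small $h$, set
$$\tilde g(c+hy)=p_-(c+hy)+T[(p_+-p_-)(c+h\,\cdot)](y),\qquad 0\le y\le n.$$
This joins $p_-$ to $p_+$ in $C^{n-1}$ with $n$ new knots. As $h\to0$, the right side tends uniformly to $p_-(c)+(p_+(c)-p_-(c))\,T1$. ∎

In particular, if $f$ is continuous and $|f-g|\le\varepsilon$ on each part, we can arrange $\|f-\tilde g\|\le\varepsilon'$ for any given $\varepsilon'>\varepsilon$.

**Lemma 3.** *For $f\in W_1^r(J)$,*
$$\lim_{\varepsilon\to0}\varepsilon^{1/r}N(f,\varepsilon;J)=\kappa_n^{1/r}\,\Phi(f,J).$$

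*Proof. Step 1: $f^{(r)}$ is constant.* We use the classical comparison of monosplines by counting zeros; compare Johnson (1960). The case $f^{(r)}=0$ is trivial.

Let $M$ be the 1-periodic extension of $Q_r/r!$, shifted by a constant so that its extreme values are $\pm\kappa_n$. Then $s_0=x^r/r!-M$ is a spline with integer knots. On $[0,L]$ it approximates $x^r/r!$ within $\kappa_n$ using $\lceil L\rceil$ pieces.

Suppose a spline $s$ with $m$ pieces has error less than $\kappa_n$ on $[0,L]$. Then $s-s_0$ has the sign of $M$ at the extreme points of $M$, so it changes sign at least $2\lfloor L\rfloor-1$ times. It has at most $m-1+\lfloor L\rfloor$ interior knots, so by Rolle's theorem it changes sign at most $m-1+\lfloor L\rfloor+n$ times. Therefore $m\ge\lfloor L\rfloor-n$.

Rescaling gives $N(f,\varepsilon;J)=|J|\,(\kappa_n|f^{(r)}|/\varepsilon)^{1/r}+O(1)$.

*Step 2: $f^{(r)}$ is a step function,* constant on intervals $J_1,\dots,J_k$. Restriction and Lemma 2 give, for $0<\delta<1$,
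$$\sum_iN(f,\varepsilon;J_i)-k\le N(f,\varepsilon;J)\le\sum_iN(f,(1-\delta)\varepsilon;J_i)+nk.$$
Apply Step 1, and then let $\delta\to0$.

*Step 3: the general case.* Write $f=u+g$, where $u^{(r)}$ is a step function and $\gamma=|J|^n\int_J|g^{(r)}|$ is as small as we wish.

For each $k$, divide $J$ into at most $2k$ intervals, each carrying at most $1/k$ of the length and of $\int_J|g^{(r)}|$. Taylor polynomials approximate $g$ on them within $\gamma k^{-r}$. Lemma 2 then yields
$$\limsup_{\varepsilon\to0}\varepsilon^{1/r}N(g,\varepsilon;J)\le2r\gamma^{1/r}.$$
By Hölder's inequality, $|\Phi(f,J)-\Phi(u,J)|\le\Phi(g,J)\le\gamma^{1/r}$. Taking unions of knot sequences gives
$$N(u,(1+\delta)\varepsilon;J)-N(g,\delta\varepsilon;J)\le N(f,\varepsilon;J)\le N(u,(1-\delta)\varepsilon;J)+N(g,\delta\varepsilon;J).$$
Multiply by $\varepsilon^{1/r}$, and let $\varepsilon$, $\gamma$ and $\delta$ tend to zero in this order. ∎

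## B Proof of Theorem 2

We may assume $\rho\le2$. If $\varepsilon\ge\|f\|$, the constant $\varepsilon$ suffices, so let $\varepsilon<\|f\|$. Take a spline within $\varepsilon$ of $f$ with $N(f,\varepsilon)$ pieces, and add $2\varepsilon$ to it. The result $g$ satisfies
$$\varepsilon\le g\le4\|f\|,\qquad\|f-g\|\le3\varepsilon.$$

Starting from $x_0=0$, let $x_{i+1}$ be the first point for which $\max g=\rho\min g$ on $[x_i,x_{i+1}]$. Stop when there is no such point. Since $\log g$ is uniformly continuous, this produces a finite number $V$ of intervals. Adding their endpoints as knots makes $g$ a $\rho$-flat spline with at most $N(f,\varepsilon)+V$ pieces. It remains to bound $V$.

Put $\theta=\sqrt\rho$ and $t_j=\theta^j\varepsilon$ for $j\ge0$. Say that one of the $V$ intervals has *type $j$* if $t_j$ is the smallest of these levels that is at least $\min g$ on it. On such an interval $t_j<\theta\min g$, and hence $t_{j+1}<\max g$. So $g$ takes both values $t_j$ and $t_{j+1}$ there, and $t_j\le4\|f\|$.

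The idea is to count these crossings using a coarser approximation of $f$. Let $\beta=(\theta-1)/5$ and $\tau_j=\max(\varepsilon,\beta t_j)$. There is a spline $q$ with $N(f,\tau_j)$ pieces such that
$$\|g-q\|<(t_{j+1}-t_j)/2.$$
Indeed, if $\tau_j=\varepsilon$, take $q=g$ with its original knots. Otherwise, add $2\varepsilon$ to a spline with $N(f,\tau_j)$ pieces within $\tau_j$ of $f$. Then $\|g-q\|\le\varepsilon+\tau_j<2\beta t_j<(\theta-1)t_j/2$.

The spline $q-(t_j+t_{j+1})/2$ takes both strict signs on each interval of type $j$. The interior of that interval therefore contains a zero of one of its polynomial pieces that is not identically zero. There are at most $nN(f,\tau_j)$ such zeros. Thus
$$V\le n\sum_{j:\ t_j\le4\|f\|}N(f,\tau_j).$$

The number of indices with $\beta t_j<\theta\varepsilon$ is bounded in terms of $\rho$, and each contributes at most $N(f,\varepsilon)$ to the sum. For the other indices, monotonicity of $N$ gives
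$$N(f,\tau_j)\le\frac1{\log\theta}\int_{\beta t_j/\theta}^{\beta t_j}N(f,t)\,\frac{dt}{t}.$$
These ranges of integration do not overlap. They lie in $[\varepsilon,\|f\|]$ because $\beta<1/4$. This proves (1). ∎

By an affine change of variable, the theorem holds on every interval with the same constant.

## C Proof of Theorem 3

We replace $s$ near the zeros of $f$, where few knots turn out to be needed, and keep it elsewhere.

*The zero set.* Let $Z=\{f=0\}$. The derivative of an absolutely continuous function vanishes almost everywhere on the zero set of that function. Applying this to $f,f',\dots,f^{(n)}$ shows that $f^{(r)}=0$ almost everywhere on $Z$.

For $d>0$ define the subsets
$$E=\{x:\operatorname{dist}(x,Z)\le d\},\qquad F=\{x:\operatorname{dist}(x,Z)\ge d/2\}$$
of $[0,1]$, with $E=\emptyset$ and $F=[0,1]$ if $Z$ is empty. The set $E$ is a finite union of disjoint closed intervals $J_1,\dots,J_k$. By dominated convergence, $\Phi(f,E)\to0$ as $d\to0$.

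*Approximation on $E$.* Apply Theorem 2 on $J_i$ with accuracy parameter $\delta\varepsilon/6$. We obtain a $\rho$-flat spline $g_i$ within $\delta\varepsilon/2$ of $f$ on $J_i$, with $m_i$ pieces. Substituting Lemma 3 into (1) gives
$$\limsup_{\varepsilon\to0}\varepsilon^{1/r}m_i\le C_1\delta^{-1/r}\Phi(f,J_i),$$
where $C_1$ depends only on $n$ and $\rho$. Fix $d$ so that $C_1\delta^{-1/r}\Phi(f,E)<\delta/2$. Then, for all small $\varepsilon$,
$$\sum_i m_i\le\tfrac12\delta\varepsilon^{-1/r}.\tag{2}$$

*Joining.* Use $g_i$ on $J_i$ and $s$ outside $E$. There are at most $2k$ break points $c$, each at distance $d$ from $Z$. Join the parts by Lemma 2 with $\eta<d/2$, and call the result $\tilde s$. The joining intervals lie in $F$. On them,
$$|f(x)-\tilde s(x)|\le\max\{|f(c)-s(c)|,\ \delta\varepsilon/2\}+o(1)\qquad(\eta\to0),$$
uniformly in $x$. Since $f-s$ is continuous, a sufficiently small $\eta$ gives $|f-\tilde s|\le|f-s|+\delta\varepsilon$ there. This inequality is immediate elsewhere. In particular, $\|f-\tilde s\|\le2\varepsilon$.

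*Flatness.* Each knot interval of $\tilde s$ either lies in $F$, or lies in a knot interval of some $g_i$ and has $\tilde s=g_i$ on it. Intervals of the second kind are already flat.

Choose $\mu>0$ with $f\ge\mu$ on $F$. Add to the knots a fixed uniform grid on whose cells $f$ oscillates by at most $(\rho-1)\mu/2$. On a resulting knot interval in $F$,
$$\min\tilde s\ge\mu-2\varepsilon,\qquad\max\tilde s-\min\tilde s\le(\rho-1)\mu/2+4\varepsilon.$$
So $\tilde s$ is $\rho$-flat once $\varepsilon$ is small.

The total number of pieces is at most $m+\sum_im_i+C_2$, where $C_2$ is independent of $s$ and $\varepsilon$. By (2), this is at most $m+\delta\varepsilon^{-1/r}$ for small $\varepsilon$. None of the smallness conditions on $\varepsilon$ involves $s$. ∎

## D Proofs of Theorem 1 and Corollary 1

Proposition 1 gives (a)⇒(b), and (b)⇒(c) is immediate.

**(a)⇒(d).** One direction follows from $\sigma_m\le\sigma_m^U$. For the other, suppose $\sigma_m(f)\le Mm^{-\alpha}$ for all $m$, with $M\ge\|f\|$ and $M>0$. Then $N(f,t)\le2(M/t)^{1/\alpha}$ for $t\le M$. Theorem 2 and Lemma 1 give $N_U(f,3\varepsilon)=O(\varepsilon^{-1/\alpha})$, so $\sigma_m^U(f)=O(m^{-\alpha})$.

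**(a)⇒(e).** By Theorem 3 and Lemma 1, for each $\delta\in(0,1]$ and all small $\varepsilon$,
$$N(f,(1+\delta)\varepsilon)\le N_U(f,(1+\delta)\varepsilon)\le N(f,\varepsilon)+\delta\varepsilon^{-1/r}.$$
With Lemma 3, this shows that $\varepsilon^{1/r}N_U(f,\varepsilon)$ and $\varepsilon^{1/r}N(f,\varepsilon)$ both tend to $\kappa_n^{1/r}\Phi(f)$. Put $\varepsilon=Lm^{-r}$. For large $m$, both counts are less than $m$ if $L>\kappa_n\Phi(f)^r$, and greater than $m$ if $0<L<\kappa_n\Phi(f)^r$. This proves (e).

For the converses, suppose (a) fails. Then some coordinate functional $\lambda$ of the basis $U$ has $\lambda(1)\le0$. It is nonzero, and it is nonnegative on $K$.

**Failure of (d) and (e).** Let $q\le n$ be the least exponent with $\lambda(t^q)\ne0$. Take $f=1$ if $q=0$, and $f(x)=1-\operatorname{sgn}(\lambda(t^q))\,x^q$ otherwise. Then $f\in\Pi_n\cap C_+$, and $\lambda(f_I)=-|\lambda(t^q)|\,|I|^q$ for every interval $I$. For $s\in\mathcal P(U,\mathbf a)$ and a knot interval $I$,
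$$0\le\lambda(s_I)\le-|\lambda(t^q)|\,|I|^q+\|\lambda\|\,\|f-s\|.$$
With at most $m$ pieces, some $I$ has length at least $1/m$. Hence
$$\sigma_m^U(f)\ge\frac{|\lambda(t^q)|}{\|\lambda\|}\,m^{-q}\ge cm^{-n}.\tag{3}$$
Since $\sigma_m(f)=0$, both (d) and (e) fail. This also proves the last assertion of the theorem.

**Failure of (c).** Let $f(x)=2+\sin2\pi x$, and suppose (c) holds. Each cone is closed and does not contain $f$. So there are splines in $\mathcal P(U,(0,1/m,\dots,1))$ converging uniformly to $f$ along a sequence $m\to\infty$.

Write such a spline as $s(x)=\sum_jc_jB(mx-j)$, where $B$ is the cardinal B-spline of degree $n$ supported on $[0,r]$. On $I_k=[k/m,(k+1)/m]$,
$$s_{I_k}(t)=\sum_{l=0}^nc_{k-l}B(t+l).$$
The polynomials $B(t+l)$, $t\in[0,1]$, form a basis of $\Pi_n$ and sum to 1. It follows that $\max_{0\le j<m}|c_j-f(j/m)|\to0$. It also follows that the numbers $w_l=\lambda(B(\cdot+l))$ are not all zero and sum to $\lambda(1)$.

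By invertibility of the Vandermonde matrix, there is a least $p\in\{0,\dots,n\}$ with $\mu:=\sum_lw_ll^p\ne0$, where $0^0=1$. For any nonnegative $\chi\in C_c^\infty(0,1)$ and large $m$, Taylor's formula gives
$$0\le m^{p-1}\sum_k\chi\Big(\frac km\Big)\lambda(s_{I_k})=m^{p-1}\sum_jc_j\sum_lw_l\,\chi\Big(\frac{j+l}m\Big)\longrightarrow\frac{\mu}{p!}\int_0^1f\chi^{(p)}.$$
Integrating by parts, we conclude that $(-1)^p\mu f^{(p)}\ge0$ on $(0,1)$. For $p=0$ this is false, because $\mu=\lambda(1)<0$ and $f>0$. For $p\ge1$ it is false because $f^{(p)}$ changes sign. ∎

**Proof of Corollary 1.** We use the theorem of Shadrin (2001): the $L_2$-orthogonal projector onto $\mathcal S(n,\mathbf a)$ has uniform operator norm bounded by a constant depending only on $n$.

Fix $\delta>0$ and let $m$ be large. Choose $\mathbf a$ with at most $m$ pieces whose $L_2$ error is at most $\sigma_m(f)_2+\delta m^{-r}/2$. By Lemma 3, there is a sequence $\mathbf b$ with at most $\delta m/2$ pieces whose uniform error is $O(m^{-r})$.

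Let $s$ be the orthogonal projection of $f$ onto $\mathcal S(n,\mathbf a\cup\mathbf b)$. Then
$$\|f-s\|_2\le\sigma_m(f)_2+\delta m^{-r}/2,\qquad\|f-s\|\le C_3m^{-r},$$
with $C_3>0$ independent of $m$. Apply Theorem 3 with $\varepsilon=C_3m^{-r}$ and a parameter $\delta'\le1$ satisfying $\delta'\max(C_3,C_3^{-1/r})\le\delta/2$. By Lemma 1, for all large $m$,
$$\sigma^U_{\lfloor(1+\delta)m\rfloor}(f)_2\le\sigma_m(f)_2+\delta m^{-r}.$$
The errors are nonincreasing in $m$, and $\sigma_m(f)_2\le\sigma_m^U(f)_2$. Letting $m\to\infty$ and then $\delta\to0$ proves the claim. ∎

## E Proof of Theorem 4

**(i)** Add $\varepsilon$ to a spline with $N(f,\varepsilon)$ pieces within $\varepsilon$ of $f$. The result is nonnegative and within $2\varepsilon$ of $f$.

Each nonzero piece is a product of a positive constant, linear factors nonnegative on its interval, and at most $\lfloor n/2\rfloor$ factors $(x-\alpha)^2+\beta^2$. Insert a knot at each $\alpha$ interior to that interval. On every new interval, $|x-\alpha|$ is a nonnegative linear function.

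Each rescaled piece is therefore a nonnegative combination of products $t^i(1-t)^j$ with $i+j\le n$. Multiplying each product by $(t+(1-t))^{n-i-j}$ shows that the piece lies in $K$.

**(ii)** *A missing monomial.* We first show that $K$ omits $t^k$ or $(1-t)^k$ for some $1\le k\le n$. Suppose that it contains them all.

Since the members of $U$ are nonnegative, each one occurring in the expansion of $t^j$ vanishes to order at least $j$ at 0. The polynomials $t^k,\dots,t^n$ are independent, so at least $n-k+1$ members vanish to order at least $k$ at 0. The orders at 0 thus sum to at least $n(n+1)/2$, and the same holds at 1.

For each of the $n+1$ members, the two orders sum to at most $n$. Equality must therefore hold for every member, which makes it a positive multiple of some $t^i(1-t)^{n-i}$. By independence, $U$ is the Bernstein basis, a contradiction.

Reflecting $[0,1]$ if necessary, assume that $\Delta=\operatorname{dist}(t^k,K)>0$.

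*The function.* On $[2^{-l},2^{1-l}]$, $l\ge1$, use an increasing affine coordinate $y\in[-1,3]$ and set
$$f=H_l\,(1-|y-1|)_+^k.$$
Put $f(0)=0$. Then $f\in C_+$ and $\|f\|=H_1$.

Given $t>0$, keep the first $\nu(t)$ bumps, which have four polynomial pieces each, and use the constant $t/2$ on the rest of $[0,1]$. The error is at most $t/2$. Lemma 2 gives $N(f,t)\le r(4\nu(t)+1)$.

*The lower bound.* Let $D$ satisfy $\max_{[-2,2]}|e|\le D\max_{[1/2,1]}|e|$ for all $e\in\Pi_n$. Choose $\eta\in(0,1/2]$ with $k\eta<\Delta/2$, and then choose
$$A>\max\{(D+1)\eta^{-k},\ 2D/\Delta\}.$$
Let $s\in\mathcal P(U,\mathbf a)$ satisfy $\|f-s\|\le\varepsilon$. Work in the coordinate $y$ of a bump of height $H$. We claim that if $0<y_0\le1$ and $Hy_0^k\ge A\varepsilon$, then $(\eta y_0,y_0)$ contains a knot.

Otherwise, a knot interval $[a,b]$ contains $[\eta y_0,y_0]$. Let $p$ be its polynomial piece and put $b'=\min(b,1)$. Then $Hb'^k\ge A\varepsilon$ and $a\le\eta b'$. We have $|p-Hy^k|\le\varepsilon$ on $[b'/2,b']$, and consequently
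$$|p(y)-Hy^k|\le D\varepsilon\qquad(|y|\le2b').\tag{4}$$

If $a\le-\eta b'$, evaluate (4) at $y=-\eta b'$, where $f=0$. This gives $H\eta^kb'^k\le(D+1)\varepsilon$, contrary to the choice of $A$. If $b\ge2$, then $b'=1$, and evaluating at $y=2$ gives $H\le(D+1)\varepsilon$, again a contradiction.

Thus $|a|\le\eta b$ and $[a,b]\subset[-2b',2b']$. By (4), the polynomial $p_{[a,b]}/(Hb^k)$, which belongs to $K$, is within $D/A$ of $(t+(a/b)(1-t))^k$. The latter is within $k\eta$ of $t^k$. Since $D/A+k\eta<\Delta$, this is impossible, and the claim follows.

Apply the claim with $y_0=1,\eta,\eta^2,\dots$. The $l$th bump contains at least $c\log_+(H_l/(A\varepsilon))$ knots, where $c=1/(k\log(1/\eta))$. Summing over the bumps,
$$N_U(f,\varepsilon)\ge c\sum_l\log_+\frac{H_l}{A\varepsilon}=c\int_{A\varepsilon}^\infty\nu(t)\,\frac{dt}{t}.\qquad∎$$
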